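\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Cbb}{\mathbb C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cJ}{\mathcal J}
\newcommand{\nb}{\bar n}
\newcommand{\rb}{\bar r}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\lc}{lc}
\DeclareMathOperator{\col}{col}

\title{\LARGE\bf A necessary and sufficient condition on noise-free data\\ for linear dead-beat fault diagnosis}
\author{Claude}
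\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study actuator fault identification for a linear time-invariant discrete-time system whose state equation is affected by unmeasured disturbances. The system is only known to be reachable and to obey upper bounds on its order and on the number of disturbances. Given any finite set of fault-free, noise-free input/output records, we provide a necessary and sufficient condition for the existence of one linear dead-beat residual generator that identifies the faults, with a prescribed delay, for all the systems compatible with the data. Neither state measurements nor excitation hypotheses are required. The key result is a formula for all the parity relations shared by these systems, which holds even when the data do not identify the system. When disturbances are present, we also compute the exact length at which a generic experiment becomes sufficient. This length can be close to one half of the one needed for identification. An algorithm and an example complete the analysis.
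\end{abstract}

\section{Introduction}

Fault detection and identification (FDI) schemes are often designed from recorded trajectories, because a plant model is not available \cite{Wan,Naderi,LiDing}. This raises the question of whether a given set of records is sufficient to guarantee that the scheme will work.

Fattore and Valcher \cite{FV} addressed this question by means of data-driven unknown-input observers (UIOs) \cite{Turan,DV}. They assume that the whole state is measured offline, that the number of disturbances is known, and that a matrix formed by the inputs, the states and the unmeasured disturbances has full row rank. They then prove that two rank conditions on the data are equivalent to the existence of a dead-beat UIO-based residual generator that identifies the faults. In terms of the model, these conditions say that the disturbance channel has no nonzero invariant zeros and that $[\,CB\ \ CE\,]$ has full column rank. A follow-up study \cite{FV2} adds a reduced-order generator, again under hypotheses on the historical data. Data-driven input reconstruction is studied in \cite{Breukelman}. Bharti and Pal \cite{BP} characterise the existence of general dead-beat observers without using a state-space description, but they assume that the order is known and that the data span a prescribed space of trajectories.

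Excitation hypotheses are avoided in the informativity framework \cite{vW}, where a design has to work for all the systems that explain the data. The closest result of this type is due to Camlibel and Rapisarda \cite[Theorem 9]{CR}. It characterises when input/output data identify a whole minimal system of bounded order and lag, all of whose inputs are measured. The corresponding shortest experiment is derived in \cite{CvWR}. Informativity for prediction, and for relative degree and zero dynamics, is studied in \cite{SC,SB}. A residual generator, however, needs only some of the laws of the system. To our knowledge, it was not known which laws are guaranteed by data that do not identify the system.

We answer this question for noise-free data and for reachable systems with known bounds on the order and on the number of disturbances. This improves the main result of \cite{FV} in three respects.
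\begin{itemize}
\item We determine all the parity relations shared by the systems compatible with arbitrary input/output records (Theorem~\ref{th:laws}). State measurements may be used, but are not needed.
\item We obtain a necessary and sufficient rank test for fault identification with any prescribed delay, over all linear time-invariant (LTI) dead-beat residual generators (Theorem~\ref{th:main}). The test may succeed when both conditions of \cite{FV} fail, and when the data do not identify the system.
\item When disturbances are present, we find the exact number of samples that a generic experiment requires (Theorem~\ref{th:length}).
\end{itemize}
The idea of comparing the order bound with an order computed from rank increments of Hankel matrices comes from \cite{CR}. The new step is to determine exactly which relations the difference between these two numbers leaves in doubt.

Section~\ref{sec:PS} states the problem. Section~\ref{sec:MB} collects the model-based facts we need, which are essentially classical. Section~\ref{sec:DD} contains the new results, an algorithm and an example. Section~\ref{sec:CR} discusses the limitations, and three technical lemmas are proved in the Appendix.

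{\bf Notation}. We set $(t)_+\doteq\max\{t,0\}$, and $\col(\cdot)$ stacks its arguments vertically. A square polynomial matrix is \emph{monic} if its leading coefficient is the identity. The \emph{normal rank} of a set of polynomial rows is the dimension of their span over the field $\R(z)$. Polynomial rows $a_1,\dots,a_\gamma$ form a \emph{prime} family if $a_1(\lambda),\dots,a_\gamma(\lambda)$ are linearly independent for every $\lambda\in\Cbb$. By the Smith form, rows that are independent over $\R(z)$ form a prime family if and only if every polynomial row in their $\R(z)$-span belongs to the $\R[z]$-module they generate \cite{Forney}.

\section{Fault Detection and Identification with Delay: Problem Statement}\label{sec:PS}

As in \cite{FV}, the system $\Sigma$ is described by
\begin{subequations}\label{eq:sys}
\begin{align}
x(k+1)&=Ax(k)+Bu(k)+Ed(k)+Bf(k),\\
y(k)&=Cx(k),\qquad k\ge 0,
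\end{align}
\end{subequations}
with state $x(k)\in\R^n$, input $u(k)\in\R^m$, $m\ge1$, disturbance $d(k)\in\R^r$, actuator fault $f(k)\in\R^m$ and output $y(k)\in\R^p$. We write $y=\col(y_a,y_b)$, where $y_a=C_ax$ is always measured, while $y_b$ is measured only during the offline experiments. For pure input/output data $y_b$ is void. The set-up of \cite{FV} corresponds to $y_b=x$.

A \emph{residual generator} is any finite-dimensional LTI system
\begin{subequations}\label{eq:gen}
\begin{align}
\xi(k+1)&=A_R\xi(k)+B_R\col(u(k),y_a(k)),\\
\varepsilon(k)&=C_R\xi(k)+D_R\col(u(k),y_a(k)).
\end{align}
\end{subequations}
Let $\cS$ be a nonempty family of systems \eqref{eq:sys}, possibly with different $n$ and $r$, and let $L\ge1$. The generator \emph{solves the FDI problem with delay $L$ for $\cS$} if there is $k_0\ge0$ such that, for every system in $\cS$ and all $x(0),\xi(0),u,d$:
\begin{itemize}
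\item[R1)] if $f=0$, then $\varepsilon(k)=0$ for all $k\ge k_0$;
\item[R2)] if $f$ vanishes before time $k_0$ and is otherwise arbitrary, then $\varepsilon(k_0),\dots,\varepsilon(k+L)$ uniquely determine $f(k)$, for all $k\ge k_0$.
\end{itemize}
The generators of \cite{FV} meet these requirements with $L=1$.

Observe that $(u+f,y)$ is always a fault-free trajectory. So, under R1, the residual for $k\ge k_0$ equals the zero-state response of \eqref{eq:gen} to the input $\col(-f,0)$. In particular, the map from fault to residual is linear and is the same for all the systems in $\cS$.

\section{Model-Based Approach}\label{sec:MB}

\subsection{Parity relations}

For $j\ge0$, we introduce the \emph{window}
\[
w_j(k)\doteq\col\big(u(k),\dots,u(k+j-1),y(k),\dots,y(k+j)\big).
\]
Let $\cP_j$ be the space of real polynomial rows $a=[\,a^u\ \ a^y\,]$, with $m+p$ entries, such that $\deg a^u\le j-1$ and $\deg a^y\le j$. We identify $a\in\cP_j$ with its row of coefficients, so that
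\[
a\,w_j(k)=\textstyle\sum_t a^u_t\,u(k+t)+\sum_t a^y_t\,y(k+t),
\]
and we set $\lc_j(a)\doteq a^y_j$. The \emph{lag} of $a\neq0$ is the least $j$ with $a\in\cP_j$. A family $a_1,\dots,a_\gamma$, with lags $\ell_1\le\dots\le\ell_\gamma$, is \emph{regular} if the rows $\lc_{\ell_i}(a_i)$ are linearly independent. A regular family is independent over $\R(z)$. Indeed, if the polynomials $c_i$ are not all zero and $j=\max_i(\deg c_i+\ell_i)$, then $\lc_j(\sum_i c_ia_i)\ne0$.

A \emph{parity relation} \cite{CW} of $\Sigma$ is a row that annihilates all the windows of all its fault-free trajectories. By time invariance, it suffices to check this at $k=0$. Parity relations form an $\R[z]$-module $\cN(\Sigma)$. We set $\cN_j(\Sigma)\doteq\cN(\Sigma)\cap\cP_j$, and we denote by $\cN(\cS)$ the intersection of the modules of the systems in $\cS$.

The next lemma adapts classical facts on minimal bases and observer forms \cite{Forney,Willems,Kailath} to the model \eqref{eq:sys}. We prove it because we need the exact count of the states.

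\begin{lemma}\label{lem:struct}
a) Every system $\Sigma$ admits a regular family $a_1,\dots,a_\gamma$, called a \emph{parity basis}, such that for every $j$
\begin{equation}\label{eq:basis}
\{z^ta_i:\ t\ge0,\ t+\ell_i\le j\}\ \text{is a basis of }\cN_j(\Sigma).
\end{equation}
Moreover,
\begin{equation}\label{eq:count}
p-\gamma\le r,\qquad n_0\doteq p-\gamma+\textstyle\sum_{i=1}^\gamma\ell_i\le n.
\end{equation}
If $(A,[\,B\ E\,])$ is reachable, the parity basis is prime.

b) Every regular prime family $a_1,\dots,a_\gamma$ is a parity basis of a reachable system of order $p-\gamma+\sum_i\ell_i$ with $p-\gamma$ disturbances. This system can generate $u(0),\dots,u(T-2)$, $y(0),\dots,y(T-1)$ with $f=0$ if and only if
\begin{equation}\label{eq:fit}
a_iw_{\ell_i}(k)=0\quad\text{for all $i$ and }0\le k\le T-1-\ell_i.
\end{equation}
\end{lemma}

\begin{proof}
a) The sample $u(j-1)$ is free and does not affect $y(0),\dots,y(j-1)$. Hence the kernel of $\lc_j$ on $\cN_j(\Sigma)$ is $\cN_{j-1}(\Sigma)$, and it is zero for $j=0$. Since $\lc_{j+1}(za)=\lc_j(a)$, the subspaces $\lc_j(\cN_j(\Sigma))$ form a nondecreasing chain. Choose relations $a_i\in\cN_{\ell_i}(\Sigma)$ so that, for each $j$, the rows $\lc_{\ell_i}(a_i)$ with $\ell_i\le j$ are a basis of the $j$th subspace. This family is regular, and \eqref{eq:basis} follows by induction on $j$. The space of fault-free windows $w_j(0)$ therefore has dimension
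\begin{equation}\label{eq:Dj}
D_j=mj+p(j+1)-\textstyle\sum_i(j+1-\ell_i)_+,
\end{equation}
which equals $(m+p-\gamma)j+n_0$ for large $j$.

On the other hand, $D_j\le n+mj+\dim\mathcal Y_j$, where $\mathcal Y_j$ is the space of sequences $y(0),\dots,y(j)$ obtained with $x(0)=0$ and $u=0$. From $\dim\mathcal Y_j\le rj$ we get $p-\gamma\le r$. A sequence in $\mathcal Y_j$ has $y(0)=0$. Its first nonzero sample is annihilated by every $\lc_{\ell_i}(a_i)$, as one sees by prefixing the trajectory with zeros and applying $a_i$. Hence $\dim\mathcal Y_j\le(p-\gamma)j$, which gives $n_0\le n$.

Now let $\Sigma$ be reachable, and suppose that $\phi a\in\cN(\Sigma)$ for a polynomial row $a$ and a scalar polynomial $\phi\ne0$. Every fault-free trajectory is the tail of one that starts with arbitrarily many zeros. Applying $a$ to the latter gives a scalar sequence that obeys the recursion defined by $\phi$ and starts with $\deg\phi$ zeros. This sequence vanishes, so $a\in\cN(\Sigma)$. Thus the family is prime.

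b) Complete the rows $\lc_{\ell_i}(a_i)$ to a basis of $\R^{1\times p}$ by $c_{\gamma+1},\dots,c_p$. To the $\gamma$ given equations append $c_iy(k+1)=d_{i-\gamma}(k)$, with $\ell_i\doteq1$, for $i>\gamma$. With $v=\col(u,d)$, the $p$ equations read
\begin{equation}\label{eq:arx}
\textstyle\sum_{t=0}^{\ell_i}\big[F_{i,t}\,y(k+t)-M_{i,t}\,v(k+t)\big]=0,
\end{equation}
where $M_{i,\ell_i}=0$. Introduce states $x_{i,t}$, $1\le t\le\ell_i$, set $x_{i,0}\doteq0$, and define
\begin{align*}
x_{i,t}(k+1)&=x_{i,t-1}(k)-F_{i,t-1}y(k)+M_{i,t-1}v(k),\\
F_{i,\ell_i}y(k)&=x_{i,\ell_i}(k).
\end{align*}
The last $p$ equations determine $y=Cx$. So this is a system \eqref{eq:sys} of the stated order, and eliminating its state gives \eqref{eq:arx}. Conversely, every solution of \eqref{eq:arx} is generated by the state
\[
x_{i,t}(k)=\textstyle\sum_{s=t}^{\ell_i}\big[F_{i,s}y(k+s-t)-M_{i,s}v(k+s-t)\big].
\]
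By regularity, a finite sequence satisfying \eqref{eq:fit} can be extended, one sample at a time, to an infinite solution of the first $\gamma$ equations. The other equations then define $d$. This proves the claim about \eqref{eq:fit}, and \eqref{eq:basis} follows by taking annihilators.

Finally, suppose that $\zeta A=\lambda\zeta$ and $\zeta[\,B\ E\,]=0$ for some complex row $\zeta\ne0$. Comparing the coefficients of $x_{i,t}(k)$, $1\le t<\ell_i$, in $\zeta x(k+1)=\lambda\zeta x(k)$ gives $\zeta_{i,t}=\lambda^{t-1}\zeta_{i,1}$ for $1\le t\le\ell_i$. The remaining terms give
\[
\textstyle\sum_{i:\,\ell_i\ge1}\zeta_{i,1}\sum_{t=0}^{\ell_i}\lambda^t(F_{i,t}y-M_{i,t}v)=0
\]
for all $v$ and all $y\in\im C=\bigcap_{i:\,\ell_i=0}\ker F_{i,0}$. Hence the $p$ polynomial rows of \eqref{eq:arx} are dependent at $\lambda$. No appended row takes part in this dependence, since each contains its own entry of $d$. This contradicts primeness, so the system is reachable.
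\end{proof}

\subsection{Fault identification through parity relations}

The following two propositions are forms of the classical link between residual generation, parity relations and delayed inversion \cite{CW,FN,SM}.

\begin{proposition}\label{prop:PQ}
The FDI problem with delay $L$ is solvable for $\cS$ if and only if $\cN(\cS)$ contains the $m$ rows of a matrix
\begin{equation}\label{eq:PQ}
\begin{bmatrix}-Q(z)&P(z)&0\end{bmatrix},
\end{equation}
partitioned as $(u,y_a,y_b)$, where $Q$ is monic of some degree $\kappa\ge0$ and $\deg P\le\kappa+L$. In this case a solution, with $k_0=\kappa+L$, is
\begin{equation}\label{eq:FIR}
\varepsilon(k)=\sum_{i=0}^{k_0}P_i\,y_a(k-k_0+i)-\sum_{i=0}^{\kappa}Q_i\,u(k-k_0+i),
\end{equation}
and the fault is recovered, for $k\ge k_0$, from
\begin{equation}\label{eq:rec}
f(k)=\varepsilon(k+L)-\textstyle\sum_{i=0}^{\kappa-1}Q_i\,f(k-\kappa+i).
\end{equation}
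\end{proposition}

\begin{proof}
Given \eqref{eq:PQ}, realise \eqref{eq:FIR} by a shift register. Since $(u+f,y)$ is fault-free, $\varepsilon(k)=\sum_iQ_if(k-k_0+i)$ for $k\ge k_0$. This gives R1 and \eqref{eq:rec}, and hence R2.

Conversely, let \eqref{eq:gen} solve the problem. The map from fault to residual is linear and common to all systems in $\cS$. So, by R2, $f(k_0)$ is a fixed linear function of $\varepsilon(k_0),\dots,\varepsilon(k_0+L)$. Taking $\xi(0)=0$, we obtain matrices $P_i,Q_i$ such that
\[
f(k_0)=\textstyle\sum_{i=0}^{k_0+L}\big[P_i\,y_a(i)-Q_i\,u(i)\big]
\]
whenever $f$ vanishes before $k_0$. The case $f=0$ shows that the rows of \eqref{eq:PQ} lie in $\cN(\cS)$. Applying these rows to $(u+f,y)$ gives $f(k_0)=\sum_{i\ge k_0}Q_if(i)$. Hence $Q$ is monic of degree $k_0$.
\end{proof}

\begin{proposition}\label{prop:finite}
Let $\nb\ge\max\{n,1\}$. If the problem with delay $L$ is solvable for the single system $\Sigma$, then one can take $\kappa=\nb$ in \eqref{eq:PQ}, and the problem is also solvable with delay $\nb$.
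\end{proposition}

\begin{proof}
By linearity, \eqref{eq:PQ} exists for a given $\kappa$ if and only if $u(\kappa)=0$ on every fault-free trajectory with $u=0$ on $[0,\kappa-1]$ and $y_a=0$ on $[0,\kappa+L]$. Consider the standard recursions of geometric control theory, started from $\mathcal Z_0=\mathcal W_0=\R^n$:
\begin{align*}
\mathcal Z_{t+1}&=A(\mathcal Z_t\cap\ker C_a)+\im E,\\
\mathcal W_{t+1}&=\{x\in\ker C_a:\ Ax\in\mathcal W_t+\im[\,B\ E\,]\}.
\end{align*}
The previous condition says that $x\in\mathcal Z_\kappa\cap\ker C_a$ and $Ax+Bu+Ed\in\mathcal W_L$ imply $u=0$. Both sequences of subspaces are nonincreasing, and are constant from $t=n$ on. So $\mathcal Z_{\nb}\subseteq\mathcal Z_\kappa$ and $\mathcal W_{\nb}\subseteq\mathcal W_L$, and both claims follow.
\end{proof}

\section{Data-Driven Approach}\label{sec:DD}

The historical data consist of finitely many fault-free records $\{u_d(k)\}_{k=0}^{T-2}$, $\{y_d(k)\}_{k=0}^{T-1}$ of $\Sigma$, whose lengths $T\ge1$ may differ. The inputs, initial states and disturbances that produced them are arbitrary. Our prior knowledge is the following.

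\begin{assumption}\label{ass}
The pair $(A,[\,B\ E\,])$ is reachable, $n\le\nb$ and $r\le\rb$, where $\nb\ge1$ and $\rb\ge0$ are known.
\end{assumption}

Let $\cS_d$ be the family of all systems \eqref{eq:sys} that satisfy Assumption~\ref{ass} and can generate every record with $f=0$. The data are \emph{informative for delay $L$} if the FDI problem with delay $L$ is solvable for $\cS_d$.

Let $H_j$ be the matrix whose columns are all the windows $w_j(k)$ contained in the records. It has no columns for large $j$.

One case is settled at once. Suppose that $\rank H_0\le\rb$, and let the columns of $\tilde C$ be a basis of $\im H_0$. Then the system $x(k+1)=d(k)$, $y=\tilde Cx$ belongs to $\cS_d$. Faults do not affect it, so the data are not informative. From now on, unless otherwise stated, we assume
\begin{equation}\label{eq:nondeg}
\rank H_0>\rb,\qquad\text{and we set }g\doteq p-\rb\ge1.
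\end{equation}

\subsection{The parity relations guaranteed by the data}

The relations of lag at most $j$ that the data do not falsify form the space
\[
\cK_j\doteq\{a\in\cP_j:\ aH_j=0\},\qquad\cK_{-1}\doteq\{0\}.
\]
Both $\cK_j$ and $z\cK_j$ are contained in $\cK_{j+1}$. Let $\rank\cK_j(\lambda)$ be the dimension of the complex span of $\{a(\lambda):a\in\cK_j\}$. We introduce three nondecreasing sequences:
\begin{align*}
\rho_j&\doteq\text{normal rank of }\cK_j,\\
\pi_j&\doteq\min_{\lambda\in\Cbb}\rank\cK_j(\lambda),\qquad
\tau_j\doteq\dim\lc_j(\cK_j).
\end{align*}
Note that $\tau_j\le\rho_j$, because regular families are independent over $\R(z)$.

These integers can be read from the data matrices. Let $H_j^-$ be $H_j$ without its last $p$ rows, and let $\Lambda_j(\lambda)$ be block diagonal with blocks $\col(I_m,\dots,\lambda^{j-1}I_m)$ and $\col(I_p,\dots,\lambda^jI_p)$. Then
\begin{align}
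\tau_j&=p-\rank H_j+\rank H_j^-,\label{eq:tau}\\
\rank\cK_j(\lambda)&=\rank[\,H_j\ \ \Lambda_j(\lambda)\,]-\rank H_j,\nonumber
\end{align}
and $\rho_j$ is the maximum of the last expression over $\lambda$. We now set
\begin{align}
\alpha_j&\doteq\min\{g,\tau_j,\pi_j\},\label{eq:alpha}\\
\Delta&\doteq\nb-\rb-\textstyle\sum_{j\ge0}(g-\alpha_j),\label{eq:Delta}\\
\cJ&\doteq\{j\ge0:\ \alpha_j=\rho_j\}.\label{eq:J}
\end{align}
When $H_j$ has no columns, $\alpha_j=g$ and $\rho_j=m+p>g$. So the sum in \eqref{eq:Delta} and the set $\cJ$ are finite. We show below that $\Delta\ge0$. Finally,
\begin{equation}\label{eq:jstar}
j^*\doteq\text{the $(\Delta+1)$th largest element of }\cJ,
\end{equation}
with $j^*\doteq-1$ if $\cJ$ has at most $\Delta$ elements.

One may think of $\Delta$ as a number of spare states. A model that violates a relation in $\cK_j$ must use one spare state for each element of $\cJ$ that is not smaller than $j$. The next theorem proves this, and also proves that there is no other obstruction.

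\begin{theorem}\label{th:laws}
Let Assumption~\ref{ass} and \eqref{eq:nondeg} hold. Then $\Delta\ge0$, and $\cN(\cS_d)$ is the $\R[z]$-module generated by $\cK_{j^*}$. Moreover, $\cK_j=\cN_j(\Sigma)$ for $0\le j\le j^*$.
\end{theorem}

\begin{proof}
About the sequence $\alpha_j$ we only use that it is nondecreasing and that
\begin{equation}\label{eq:props}
\begin{gathered}
\min\{g,\tau_j,\pi_j\}\le\alpha_j\le\min\{g,\tau_j\},\\
\min\{\alpha_j,\rho_j-1\}\le\pi_j.
\end{gathered}
\end{equation}
In particular, $\alpha_j\le\rho_j$.

\emph{Step 1: the relations in $\cK_{j^*}$ hold for every compatible system.}
Take any system in $\cS_d$, with prime parity basis $a_1,\dots,a_\gamma$. Then $a_i\in\cK_{\ell_i}$, and $\gamma\ge g$ by \eqref{eq:count}. Set
\[
\beta_j\doteq\#\{i\le g:\ \ell_i\le j\}.
\]
Regularity gives $\beta_j\le\tau_j$ and primeness gives $\beta_j\le\pi_j$. Hence $\beta_j\le\alpha_j$. By \eqref{eq:nondeg}, $\dim\cK_0<g$, so $\ell_i\ge1$ for $i\ge g$. Therefore \eqref{eq:count} yields
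\[
\nb\ge p-g+\textstyle\sum_{i\le g}\ell_i=\rb+\sum_{j\ge0}(g-\beta_j),
\]
that is,
\begin{equation}\label{eq:budget}
\textstyle\sum_{j\ge0}(\alpha_j-\beta_j)\le\Delta.
\end{equation}
All the terms are nonnegative integers, so $\Delta\ge0$.

If $j^*\ge0$, there are $\Delta+1$ elements $j\ge j^*$ in $\cJ$. By \eqref{eq:budget}, one of them satisfies $\beta_j=\alpha_j=\rho_j$. For this $j$, the rows $a_1,\dots,a_{\beta_j}\in\cK_j$ span $\cK_j$ over $\R(z)$. By primeness, every element of $\cK_j\supseteq\cK_{j^*}$ is a parity relation of the chosen system.

Thus $\cK_{j^*}\subseteq\cN(\cS_d)$, which is trivial for $j^*=-1$. Since $\cN_j(\Sigma)\subseteq\cK_j$ always holds, the last claim of the theorem follows too.

\emph{Step 2: choice of the lags of a second system.}
From now on $a_i$, $\ell_i$ and $\beta_j$ refer to $\Sigma$. Set $h\doteq\rho_{j^*}=\alpha_{j^*}\le g$, or $h\doteq0$ if $j^*=-1$. By Step 1 and \eqref{eq:basis}, $\ell_i\le j^*$ if and only if $i\le h$. Moreover, $\cK_{j^*}$ generates the same module as the prime family $a_1,\dots,a_h$, and $\beta_j=\alpha_j=\rho_j$ for $0\le j\le j^*$.

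Define $\ell_i'\doteq\ell_i$ for $i\le h$, and
\[
\ell_i'\doteq\min\{j:\ \alpha_j\ge i,\ \rho_j\ge i+1\},\qquad h<i\le g.
\]
The latter integers are finite, nondecreasing in $i$, and larger than $j^*$. Let $\beta'_j\doteq\#\{i\le g:\ell'_i\le j\}$. For $j\le j^*$ we have $\beta'_j=\alpha_j$. For $j>j^*$ we have $\beta'_j\ge\min\{\alpha_j,\rho_j-1\}$, which equals $\alpha_j-1$ if $j\in\cJ$ and $\alpha_j$ otherwise. At most $\Delta$ elements of $\cJ$ exceed $j^*$. Consequently,
\begin{equation}\label{eq:order}
\sum_{i\le g}\ell_i'=\sum_{j\ge0}(g-\beta'_j)\le\sum_{j\ge0}(g-\alpha_j)+\Delta=\nb-\rb.
\end{equation}

\emph{Step 3: every other relation fails for some compatible system.}
Let $b$ be a polynomial row outside the module generated by $a_1,\dots,a_h$. By primeness, $a_1,\dots,a_h,b$ are independent over $\R(z)$. Set $a'_i\doteq a_i$ for $i\le h$. For $i=h+1,\dots,g$ we choose $a'_i\in\cK_{\ell'_i}$, of lag $\ell_i'$, so that $a'_1,\dots,a'_i$ is regular and prime, and $a'_1,\dots,a'_i,b$ are independent over $\R(z)$.

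To see that this is possible, put $j=\ell'_i$. By \eqref{eq:props},
\[
\tau_j\ge i,\qquad\pi_j\ge i,\qquad\rho_j\ge i+1.
\]
Let $\mathcal V_1$ consist of the $a\in\cK_j$ for which $\lc_j(a)$ is a combination of the rows $\lc_{\ell'_t}(a'_t)$, $t<i$. Let $\mathcal V_2$ consist of the $a\in\cK_j$ in the $\R(z)$-span of $a'_1,\dots,a'_{i-1},b$. Both are proper subspaces of $\cK_j$. Lemma~\ref{lem:prime} in the Appendix provides $a'_i\in\cK_j\setminus(\mathcal V_1\cup\mathcal V_2)$ that keeps the family prime, as required.

By Lemma~\ref{lem:struct}b), $a'_1,\dots,a'_g$ is a parity basis of a reachable system $\Sigma'$ with $p-g=\rb$ disturbances. Its order is at most $\nb$ by \eqref{eq:order}. It generates all the records, because $a'_i\in\cK_{\ell'_i}$. So $\Sigma'\in\cS_d$, while $b\notin\cN(\Sigma')$.
\end{proof}

\begin{remark}\label{rem:single}
For a single record, Lemma~\ref{lem:single} in the Appendix gives $\pi_j\ge\rho_j-1$. Then $\alpha_j\doteq\min\{g,\tau_j\}$ also satisfies \eqref{eq:props}. Theorem~\ref{th:laws} and its consequences therefore remain true with this simpler choice in \eqref{eq:Delta}--\eqref{eq:jstar}, and no minimisation over $\lambda$ is needed.
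\end{remark}

\subsection{Solvability test and design}

Suppose that $j^*\ge1$, and set $s\doteq\min\{j^*,\nb\}$. Let $\Theta$ be the matrix whose rows are the coefficients, in $\cP_{\nb+L}$, of
\[
z^ta,\qquad a\text{ in a basis of }\cK_s,\quad0\le t\le\nb+L-s.
\]
Its columns correspond to the entries of $w_{\nb+L}(0)$. Let $\Theta_0$ collect the columns of $u(\nb)$. Let $\Theta_1$ collect those of $u(k)$, $k>\nb$, and of all the samples of $y_b$.

\begin{theorem}\label{th:main}
Under Assumption~\ref{ass}, for arbitrary records and every $L\ge1$, statements i) and ii) are equivalent:
\begin{itemize}
\item[i)] the data are informative for delay $L$;
\item[ii)] $\rank H_0>\rb$, $j^*\ge1$, and
\begin{equation}\label{eq:test}
\rank[\,\Theta_0\ \ \Theta_1\,]=m+\rank\Theta_1.
\end{equation}
\end{itemize}
When they hold, the equation $X[\,\Theta_0\ \ \Theta_1\,]=[\,I_m\ \ 0\,]$ is solvable, and $X\Theta$ is the coefficient matrix of some \eqref{eq:PQ}, with $\kappa=\nb$, for which \eqref{eq:FIR} solves the problem for $\cS_d$. Data that are informative for some delay are informative for delay $\nb$.
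\end{theorem}

\begin{proof}
We have seen that $\rank H_0>\rb$ is necessary. If $j^*\le0$, Theorem~\ref{th:laws} shows that no element of $\cN(\cS_d)$ involves $u$, and i) fails by Proposition~\ref{prop:PQ}.

So let $j^*\ge1$, and let $a_1,\dots,a_h$ be as in Step 2 above. By Lemma~\ref{lem:struct}b), they are a parity basis of a system $\Sigma^*$ of order $p-h+\sum_{i\le h}\ell_i$. As $\ell_i\ge1$ for $i>h$, this order is at most $n_0\le\nb$. Theorem~\ref{th:laws} gives $\cN(\Sigma^*)=\cN(\cS_d)$. By Proposition~\ref{prop:PQ}, the problem is solvable for $\cS_d$ if and only if it is solvable for $\Sigma^*$.

Proposition~\ref{prop:finite}, applied to $\Sigma^*$, now proves the last claim. It also shows that i) holds if and only if $\cN_{\nb+L}(\Sigma^*)$ contains the rows of a matrix \eqref{eq:PQ} with $\kappa=\nb$.

We have $\ell_i\le s$ for $i\le h$, and $\cK_s=\cN_s(\Sigma)$. So, by \eqref{eq:basis}, the row space of $\Theta$ is $\cN_{\nb+L}(\Sigma^*)$. A matrix $X\Theta$ has the required form if and only if $X\Theta_0=I_m$ and $X\Theta_1=0$. Such an $X$ exists if and only if \eqref{eq:test} holds.
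\end{proof}

Algorithm~\ref{alg} summarises the procedure. By Theorem~\ref{th:main}, it returns the least delay that any generator \eqref{eq:gen} can guarantee from the given data.

\begin{algorithm}
\caption{Residual generator with least delay}\label{alg}
\textbf{Input}: the records, $\nb$, $\rb$;\\
\textbf{Output}: $L$, $P$, $Q$, or ``not informative'';
\begin{enumerate}
\item[\textbf{1.}] If $\rank H_0\le\rb$, return ``not informative''.
\item[\textbf{2.}] Compute $j^*$ from \eqref{eq:alpha}--\eqref{eq:jstar}. If $j^*\le0$, return ``not informative''.
\item[\textbf{3.}] Find the least $L\in\{1,\dots,\nb\}$ for which \eqref{eq:test} holds. If there is none, return ``not informative''.
\item[\textbf{4.}] Solve $X[\,\Theta_0\ \ \Theta_1\,]=[\,I_m\ \ 0\,]$, read $P$ and $Q$ from $X\Theta$, and implement \eqref{eq:FIR}--\eqref{eq:rec} with $\kappa=\nb$.
\end{enumerate}
\end{algorithm}

\begin{remark}\label{rem:FV}
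Consider the set-up of \cite{FV}, where $y_b=x$, $\nb=n$ and $\rb=r=\rank E$. A window then determines its initial state and the disturbances acting within it. So $D_j=n+(m+r)j$, and \eqref{eq:Dj} shows that all lags are at most $1$. The excitation hypothesis of \cite{FV} is equivalent to $\rank H_1=n+m+r$.

Suppose it holds. Every system with at most $n$ states and $r$ disturbances has $D_1\le n+m+r$. If such a system explains the data, its relations of lag at most $1$ are thus exactly $\cK_1$. The common relations are therefore $\cN(\Sigma)$. As in the proof above, \eqref{eq:test} with $s=1$ is necessary and sufficient, and here reachability is not needed.

In particular, the conditions of \cite{FV} imply \eqref{eq:test} for $L=1$. The converse is false. The system
\[
x_1(k+1)=u(k)+f(k),\quad x_2(k+1)=2x_2(k)+d(k),
\]
with $y_a=x_1$, violates both of them, and yet $f(k)=y_a(k+1)-u(k)$.

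For reachable systems, Theorem~\ref{th:main} also shows that the excitation hypothesis is necessary in this set-up, since $j^*\ge1$ forces $\cK_1=\cN_1(\Sigma)$.
\end{remark}

\begin{remark}
Reachability cannot be dropped from the definition of $\cS_d$ when $n<\nb$. Otherwise one could add to $\Sigma$ a mode $x'(k+1)=\lambda x'(k)$, at rest during the experiments, that contributes $cx'$ to the output. Here $\lambda\in\R$ and $c\in\R^p$ are arbitrary. A common relation would satisfy $a^y(\lambda)c=0$ for all $\lambda$ and $c$, and hence would be zero.
\end{remark}

\subsection{Length of a generic experiment}

We now ask how long a single record has to be. Let $\gamma$, $\ell_i$ and $n_0$ refer to $\Sigma$. Two conditions are necessary for any data to be informative. First, the problem must be solvable for $\Sigma$ itself. Second, $\gamma=p-\rb$. Indeed, if $p-\gamma<\rb$, take the realisation in Lemma~\ref{lem:struct}b) and append the first column of its input matrix to its disturbance matrix. This gives a system in $\cS_d$ for which a fault on the first actuator cannot be told from a disturbance.

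Under these conditions, let $\nu$ be the least $j$ such that the module generated by $\cN_j(\Sigma)$ contains the rows of a matrix \eqref{eq:PQ} for the given $L$. Then $1\le\nu\le\ell_g$. Set
\begin{align*}
\varphi(j)&\doteq j-\textstyle\sum_{i=1}^g(\ell_i-j-1)_+,\\
\mu&\doteq\min\{j\ge0:\ \varphi(j)\ge\nu+\nb-n_0\}.
\end{align*}

\begin{theorem}\label{th:length}
Let Assumption~\ref{ass} hold with $\rb\ge1$ and $\gamma=p-\rb$, and let the problem with delay $L$ be solvable for $\Sigma$. Consider one record of length $T$. For all $x(0)$, $u$, $d$ outside a proper algebraic set, the record is informative for delay $L$ if and only if
\begin{equation}\label{eq:Tstar}
T\ge T^*\doteq\nb+\nu+(m+\rb)\mu.
\end{equation}
\end{theorem}

\begin{proof}
Let $\beta_j=\#\{i:\ell_i\le j\}$, and consider a record with the ranks given by Lemma~\ref{lem:generic} in the Appendix. Since $D_0=p-\beta_0>\rb$, condition \eqref{eq:nondeg} fails only if $T\le\rb$. In that case the data are not informative, and $T<T^*$ because $\rb\le n_0\le\nb$. So assume $T>\rb$. By Theorem~\ref{th:laws} and Proposition~\ref{prop:PQ}, the data are informative if and only if $j^*\ge\nu$. We compute $j^*$ as in Remark~\ref{rem:single}.

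Set $\theta_j\doteq D_j+j$ and $c_j\doteq\beta_j+(\theta_j-T)_+$. By \eqref{eq:Dj},
\begin{equation}\label{eq:theta}
\theta_j-\theta_{j-1}=m+1+p-\beta_j,\qquad j\ge1,
\end{equation}
so $c_j$ is nondecreasing in $j$. Lemma~\ref{lem:generic} and \eqref{eq:tau} give $\tau_j=\min\{p,c_j\}$. Also, $\cN_j(\Sigma)$ has normal rank $\beta_j$ and codimension at most $(\theta_j-T)_+$ in $\cK_j$. Hence $\tau_j\le\rho_j\le c_j$. As $p>g$, it follows that
\[
\alpha_j=\min\{g,c_j\},\qquad\cJ=\{j\ge0:\ c_j\le g\}.
\]
In particular, $\cJ=\{0,\dots,|\cJ|-1\}$. From $n_0=\rb+\sum_j(g-\beta_j)$ we get $\Delta=\nb-n_0+\sum_j(\alpha_j-\beta_j)$. Therefore $j^*\ge\nu$ if and only if $\Psi(T)\ge\nu+\nb-n_0$, where
\[
\Psi(T)\doteq\#\{j:c_j\le g\}-1-\textstyle\sum_j\big(\min\{g,c_j\}-\beta_j\big).
\]
The function $\Psi$ is nondecreasing, because each $c_j$ is nonincreasing in $T$.

Note that $\mu\ge\nu\ge1$. Let $T=\theta_\mu-e$, with $0\le e\le g-\beta_\mu+1$. By \eqref{eq:theta}, we have $c_j=\beta_j$ for $j<\mu$, $c_\mu=\beta_\mu+e$, and $c_j>g$ for $j>\mu$. Moreover, $\sum_{j>\mu}(g-\beta_j)=\sum_i(\ell_i-\mu-1)_+$. Both for $c_\mu\le g$ and for $c_\mu=g+1$, this gives
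\[
\Psi(\theta_\mu-e)=\varphi(\mu)-e.
\]
Since $\varphi(\mu)-\varphi(\mu-1)=g-\beta_\mu+1$, the minimality of $\mu$ shows that $e^*\doteq\varphi(\mu)-(\nu+\nb-n_0)$ lies between $0$ and $g-\beta_\mu$. So the required inequality holds at $T=\theta_\mu-e^*$ and fails at $T=\theta_\mu-e^*-1$. Finally, \eqref{eq:Dj} gives
\[
\theta_\mu-\varphi(\mu)=D_\mu+\textstyle\sum_i(\ell_i-\mu-1)_+=(m+\rb)\mu+n_0,
\]
and hence $\theta_\mu-e^*=T^*$.
\end{proof}

The same proof, with $\ell_g$ in place of $\nu$, shows that a generic record gives $\cN(\cS_d)=\cN(\Sigma)$ if and only if
\begin{equation}\label{eq:Tid}
T\ge n_0+(m+\rb+1)(\ell_g+\nb-n_0).
\end{equation}
This equality of modules is necessary to identify the input/output behaviour, and \eqref{eq:Tid} is the counterpart, with unmeasured disturbances, of the length found in \cite{CvWR}. Fault diagnosis may need far fewer samples.

\begin{example}
For odd $\ell\ge3$, consider the delay lines
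\begin{gather*}
y_1(k+2)=u(k)+f(k),\qquad y_2(k+1)=d(k),\\
y_3(k+\ell)=y_2(k),
\end{gather*}
with $y_a=y$, $\nb=n=n_0=\ell+3$ and $m=\rb=1$. Here $CB=0$, so no generator of the type considered in \cite{FV} exists, whatever the data. The lags are $2$ and $\ell$. For $L=2$ we have $\nu=2$ and $\mu=(\ell+1)/2$. Thus \eqref{eq:Tstar} requires $2\ell+6$ samples, while \eqref{eq:Tid} requires $4\ell+3$. The ratio tends to $1/2$ as $\ell$ grows.

Now take $\ell=3$, $T=12$ and $x(0)=0$. Let $u$ and $d$ be unit pulses at times $1$ and $5$. Then $y_1,y_2,y_3$ are unit pulses at times $3,6,9$. The eleven rows of $H_2$ are the ten canonical vectors of $\R^{10}$, one of which is repeated. So $\cK_0=\cK_1=\{0\}$, and $\cK_2$ is spanned by $[\,-1\ \ z^2\ \ 0\ \ 0\,]$. The matrix $H_3^-$ has full column rank, so $\tau_3=3$. With $\alpha_j$ as in Remark~\ref{rem:single},
\[
(\alpha_j)=(0,0,1,2,2,\dots),\quad\cJ=\{0,1,2\},\quad\Delta=\nb-6.
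\]

For $\nb=6$ we get $j^*=2$. The residual $y_1(k)-u(k-2)$ then equals $f(k-2)$ for every system in $\cS_d$. The data do not identify the system: the last equation can be replaced by $y_3(k+3)=y_2(k)+\vartheta y_3(k)$, for any real $\vartheta$.

For $\nb=7$ we get $j^*=1$, and the same data are not informative for any delay. For instance, the first equation can now be replaced, for $f=0$, by $y_1(k+3)=u(k+1)+y_3(k)$. For this system the previous residual raises false alarms.
\end{example}

\section{Concluding remarks}\label{sec:CR}

For reachable systems with bounded order and a bounded number of disturbances, one integer computed from the data, $j^*$, determines all the parity relations that can be trusted. This yields an exact test for fault identification and a residual generator with least delay.

The same integer is relevant to other designs. Requirement R1 says that, for $k\ge k_0$, the free response of \eqref{eq:gen} vanishes and the linear forms giving its zero-state response are parity relations. So, for $j^*\ge1$, a generator satisfies R1 for $\cS_d$ if and only if it does for the single system $\Sigma^*$ in the proof of Theorem~\ref{th:main}. Banks of generators and single-actuator faults, suggested as extensions in \cite{FV}, thus reduce to model-based problems for $\Sigma^*$.

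Our necessity statements concern linear generators, and we make no claim about nonlinear ones. Measurement noise is not covered. Finally, the recursion \eqref{eq:rec} is exact for faults that start at $k_0$ or later, but it need not be stable. Stability would be an additional specification on $Q$.

\appendix

The first lemma is an elementary general-position argument of Bertini type.

\begin{lemma}\label{lem:prime}
Let the $i-1\ge0$ rows of the polynomial matrix $F$ form a prime family. Let $\cK$ be a finite-dimensional real space of polynomial rows, with normal rank at least $i+1$ and $\rank\cK(\lambda)\ge i$ for all $\lambda\in\Cbb$. Let $\mathcal V_1,\mathcal V_2$ be proper subspaces of $\cK$. Then there is $a\in\cK\setminus(\mathcal V_1\cup\mathcal V_2)$ such that the rows of $\col(F,a)$ form a prime family.
\end{lemma}

\begin{proof}
A real vector space is not a finite union of proper subspaces. So there is $b_0\in\cK$ outside $\mathcal V_1$, $\mathcal V_2$ and the $\R(z)$-span of the rows of $F$. The set $Z$ of points at which $\col(F,b_0)$ loses rank is finite.

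For each $\lambda$, the elements $b\in\cK$ with $b(\lambda)$ in the row space of $F(\lambda)$ form a proper real subspace. Hence there is $b_1\in\cK$ that avoids these subspaces for all $\lambda\in Z$, and lies outside the $\R(z)$-span of the rows of $\col(F,b_0)$. The set $Z'$ of points at which $\col(F,b_0,b_1)$ loses rank is finite.

Consider $a=b_0+tb_1$, $t\in\R$. Outside $Z'$, the matrix $\col(F,a)$ has rank $i$ for every $t$. At a point $\lambda\in Z'$, at least one of $b_0(\lambda)$ and $b_1(\lambda)$ is outside the row space of $F(\lambda)$, so the rank drops for at most one $t$. The line $b_0+tb_1$ meets each of $\mathcal V_1,\mathcal V_2$ at most once. Thus all but finitely many $t$ work.
\end{proof}

\begin{lemma}\label{lem:single}
For a single record, $\pi_j\ge\rho_j-1$ for all $j\ge0$.
\end{lemma}

\begin{proof}
We have $\pi_j=\rho_j$ for $j=0$ and for $j\ge T$, so let $1\le j<T$. Complexify all spaces and fix $\lambda$. The elements of $\cK_j$ that vanish at $\lambda$ form a space $(z-\lambda)\mathcal U$, with $\mathcal U\subseteq\cP_{j-1}$.

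For $a\in\mathcal U$, the sequence $\omega(k)=a\,w_{j-1}(k)$, $0\le k\le T-j$, computed on the record, satisfies $\omega(k+1)=\lambda\omega(k)$. The condition $\omega(0)=0$ therefore defines a subspace $\mathcal U_0\subseteq\cK_{j-1}\subseteq\cK_j$, of codimension at most one in $\mathcal U$. Hence $\cK_j=\mathcal V+(z-\lambda)\mathcal U_0$, for some $\mathcal V$ with $\dim\mathcal V\le\rank\cK_j(\lambda)+1$.

We conclude as in Nakayama's lemma. Let $\mathcal M$ be the quotient of the $\Cbb[z]$-modules generated by $\cK_j$ and by $\mathcal V$. It is finitely generated and $\mathcal M=(z-\lambda)\mathcal M$, so it has no free part. Thus $\rho_j\le\dim\mathcal V\le\rank\cK_j(\lambda)+1$.
\end{proof}

\begin{lemma}\label{lem:generic}
Let $\Sigma$ be reachable and $\beta_j=\#\{i:\ell_i\le j\}$. For all $x(0)$, $u$, $d$ outside a proper algebraic set, a record of length $T$ satisfies, for every $j\ge0$,
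\begin{align*}
\rank H_j&=\min\{D_j,\ (T-j)_+\},\\
\rank H_j^-&=\min\{D_j-p+\beta_j,\ (T-j)_+\}.
\end{align*}
\end{lemma}

\begin{proof}
Only $j<T$ needs proof. Fault-free windows form a space of dimension $D_j$. Deleting their last $p$ entries gives a space of dimension $D_j-p+\beta_j$, because $\dim\lc_j(\cN_j(\Sigma))=\beta_j$. This proves the upper bounds. The entries of both matrices are linear in $(x(0),u,d)$. So it suffices to attain each bound with one record.

Let $G$ be the transfer matrix from $(u,d)$ to $(u,y)$. For real $\lambda$ outside the spectrum of $A$ and $v\in\R^{m+r}$, the sequence $\lambda^kG(\lambda)v$ is a fault-free trajectory. If $a\in\cP_j$ annihilates all these trajectories for infinitely many $\lambda$, then $aG=0$. So $a$ annihilates all trajectories with $x(0)=0$ and, by reachability, $a\in\cN_j(\Sigma)$.

The initial windows of the exponential trajectories thus span the whole window space, even if finitely many values of $\lambda$ are excluded. We can therefore select, one at a time, $q=\min\{D_j,T-j\}$ such trajectories with distinct $\lambda$ and independent initial windows. For their sum, $H_j$ is the product of the matrix of these windows and a $q\times(T-j)$ Vandermonde matrix. Hence it has rank $q$. The same argument, applied to the truncated windows, deals with $H_j^-$.
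\end{proof}

\begin{thebibliography}{99}
\bibitem{FV2} Follow-up study to \cite{FV} on full-order and reduced-order data-driven residual generators, University of Padova research archive, research.unipd.it/handle/11577/3573518.
\end{thebibliography}

\end{document}
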